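\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thrm}[lemma]{Theorem}
\newtheorem{coro}[lemma]{Corollary}
\newcommand{\CAcc}{\mathit{CAcc}}
\newcommand{\CFail}{\mathit{CFail}}

\title{A Short Proof of Clique Avoidance\\ for a Group Membership Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the clique avoidance theorem of Bouajjani and Merceron for the
membership algorithm of TTP. It says that two rounds after the last of any
number of asymmetric faults, the active stations again form a single clique.
We work in their model: a fault prevents some stations from receiving a frame,
the checksum detects every difference between membership vectors, and a
re-integrating station listens for a full round before it sends. We give a
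short proof, valid for any number of stations, with no induction on the number
of faults. It rests on one observation: if two different membership vectors
overlap, they disagree about a station whose latest frame was hit by a fault.
The rest follows because two majorities always intersect.
\end{abstract}

\noindent\textbf{Keywords:} fault-tolerant protocols, group membership,
clique avoidance, majorities

\section{Introduction}
\label{intro}

The processors that control a car or an aircraft must agree on which of them
are working, even when some messages reach only part of their audience. In the
time-triggered protocol TTP/C \cite{KG94}, this is the task of the membership
algorithm. The stations take turns on a shared bus. Each of them keeps a
membership vector, rejects the messages of stations whose vector is different,
and withdraws unless it accepts more messages than it rejects. The danger is
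that the stations split for good into groups that ignore one another.

Bouajjani and Merceron \cite{BM02,BM06} proved that this does not happen,
whatever the numbers of stations and of faults. The faults divide the stations
into classes according to their vectors. In the second round after the last
fault only one class can send, and at the end of that round the active stations
form a single clique \cite[Theorem~4 and Corollary~5]{BM06}. Their proof
constructs the classes by induction on the number of faults, goes through the
cases of the acknowledgment procedure, and evaluates the counters of the
successive senders of the second round.

The contribution of this paper is a simpler proof of that theorem. We read a
membership vector as a set of stations. The test that allows a station to send
then says that this set is a majority of the stations that sent during the last
round. We prove a single proposition, in a few lines, about how two vectors can
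overlap. It shows that vectors are equal or disjoint one round after the last
fault, that the acknowledgment procedure removes only senders of faulty frames,
and that non-empty vectors never merge. A majority in the second round can then
only become stronger, and the theorem follows.

The model is that of \cite{BM06}, with implicit acknowledgment and
re-integration, and with the three assumptions recalled in the abstract. That
paper also assumes that at least three stations are active. We need no such
bound for the single clique, nor to show that the surviving stations that
stayed active throughout come from one class. To include re-integrated stations
in the latter statement we need two active stations, and an example shows that
this cannot be dropped. No result of \cite{BM06} is used. The counter
abstractions that form the second part of that paper are not our subject.

Section~\ref{protocol} describes the protocol and Section~\ref{proof} contains
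the proof. Section~\ref{concl} concludes and discusses earlier work.

\section{Description of the Protocol}
\label{protocol}

We restate the algorithm of \cite[Section~2]{BM06}. There is a set $S$ of $N$
stations. Time is divided into \emph{slots}, numbered by integers, and the
stations own the slots in a fixed cyclic order. Thus each station owns exactly
one slot in every \emph{round} of $N$ consecutive slots. \emph{Time $t$} is the
beginning of slot $t$. In each slot the owner either broadcasts a message,
called a \emph{frame}, or is silent. A station is \emph{active},
\emph{integrating} or \emph{inactive}. In the first two states we say that it
\emph{listens}. An inactive station is silent.

\subsection{Local Information}

A listening station $s$ holds two counters, $\CAcc_s$ and $\CFail_s$, and a
\emph{membership vector}, which we regard as a set $m_s\subseteq S$. Consider a
slot owned by $q$.
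\begin{itemize}
\item Suppose that $q$ sends. It puts $q$ in $m_q$, resets its counters, and
counts its own frame in $\CAcc_q$. Another listening station $s$ \emph{accepts}
the frame if it receives it intact and $m_s\cup\{q\}=m_q$. In that case $s$
puts $q$ in $m_s$ and increments $\CAcc_s$. Otherwise $s$ \emph{rejects} the
frame: it removes $q$ from $m_s$ and increments $\CFail_s$.
\item Suppose that $q$ is silent. Every listening station removes $q$ from its
vector, and no counter is incremented.
\end{itemize}
Vectors are compared by means of a checksum. As in \cite{BM06}, we assume that
the comparison succeeds exactly when the vectors are equal.

A slot is \emph{faulty} if a frame is sent in it and some listening stations
fail to receive it intact. Any set of receivers may be affected, so both
symmetric and asymmetric faults are covered.

A run starts from a steady state, in which a non-empty set of active stations
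have been accepting each other's frames and the other stations are inactive. To
give every slot a past, we extend the run backwards by fault-free rounds in
this state.

\subsection{Implicit Acknowledgment}

After sending, a station $p$ waits for a frame that it can accept, and takes
that frame as an acknowledgment. During this wait the acceptance test above is
called \texttt{CheckIa} or \texttt{CheckIIa}. Station $p$ also tests whether an
intact frame that it rejects, sent by $q$ say, satisfies
\begin{equation}
\label{checkIb}
m_q\setminus\{q\}=m_p\setminus\{p,q\}.
\end{equation}
This test is \texttt{CheckIb}. If it succeeds, then for the rest of the wait
$p$ compares the incoming frames with the vector it would hold if $q$ were
right (\texttt{CheckIIb}). On a match, $p$ becomes inactive.

We use only one feature of this procedure: \emph{a station $p$ that has sent a
frame stays active until its next slot, unless a frame sent in between
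satisfies~\eqref{checkIb}.}

\subsection{Clique Avoidance Mechanism}

When its slot begins, an active station $s$ tests whether $\CAcc_s>\CFail_s$.
If so, it sends. If not, it is silent and becomes inactive.

\subsection{Re-integration}

Between any two slots, an inactive station may copy the vector of an active
station and become integrating. In its first slot after that, it is silent and
resets its counters. In its second slot it performs the test $\CAcc>\CFail$. On
success it sends and becomes active, and on failure it becomes inactive again.

\section{Proving Clique Avoidance}
\label{proof}

We write $m_s(t)$ for the vector of $s$ at time $t$, and we put
\[
E(t)=\{\text{stations that send in one of the slots } t-N,\dots,t-1\}.
\]
A station that is active at time $t$ belongs both to $E(t)$ and to its own
vector. A set $X\subseteq E(t)$ is a \emph{majority} at time $t$ if
$|X|>|E(t)\setminus X|$. Any two majorities at time $t$ intersect.

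The \emph{history} of a listening station is the sequence $m(t)$ of the values
that its vector has taken up to the present. A station that copies a vector
takes over the history of that vector too. In this way every history is defined
at all past times, and each of its steps is an update performed by a listening
station.

\subsection{Introductory Example}

Five stations $a,b,c,d,e$ own slots $0,1,2,3,4$ respectively. The frame of $a$
in slot $0$ is missed by $b$ and $d$, and there is no other fault. The sets
evolve as follows.
\begin{center}
\begin{tabular}{l|ccccccc}
\hline\hline
time & 1 & 2 & 3 & 4 & 5, 6 & 7, 8 & 9, 10\\
\hline
$E$ & $abcde$ & $abcde$ & $abcde$ & $abcde$ & $abcde$ & $acde$ & $ace$\\
vector of $a,c,e$ & $abcde$ & $acde$ & $acde$ & $ace$ & $ace$ & $ace$ & $ace$\\
vector of $b,d$ (while active) & $bcde$ & $bcde$ & $bde$ & $bde$ & $bd$ & $d$ & --\\
\hline\hline
\end{tabular}
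\end{center}
At times $1$ to $4$ the two vectors overlap and both are majorities, so
everybody sends. At time $5$ they are disjoint. From then on, the majority
$ace$ keeps its members while the rest of $E$ disappears.

\subsection{Proving a Single Clique after Any Number of Faults}

We first translate the rules into statements about sets. We then prove the
proposition on overlapping vectors and draw three consequences from it. The
theorem comes last.

\begin{lemma}
\label{rules}
Let $m$ and $m'$ be histories, and let $q$ be the owner of slot $t$.
\begin{enumerate}
\item[(a)] The sets $m(t)$ and $m(t+1)$ can differ only in $q$. If
$q\in m(t+1)$, then $q$ sends in slot $t$ and $m(t+1)=m_q(t+1)$. In particular,
$m(t)\subseteq E(t)$ for all $t$.
\item[(b)] If slot $t$ is not faulty and $m(t)=m'(t)$, then $m(t+1)=m'(t+1)$.
\item[(c)] If $q$ sends in slot $t$, then $m_q(t)$ is a majority. The converse
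holds if $q$ is active at time $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (a) and (b) restate the update rule; note that the sender updates its
vector just as an accepting receiver does. For (c), a station $q$ that performs
the test in slot $t$, whether active or integrating, has reset its counters in
slot $t-N$ and has listened ever since. Each frame of the slots
$t-N,\dots,t-1$ has incremented one of its counters, and that counter is
$\CAcc_q$ exactly when the sender is in $m_q(t)$. Hence $\CAcc_q=|m_q(t)|$ and
$\CFail_q=|E(t)\setminus m_q(t)|$.
\end{proof}

The next proposition is the heart of the proof.

\begin{prop}
\label{overlap}
Let $m$ and $m'$ be histories such that $m(t)$ and $m'(t)$ are different but
have a common element. Then some station that belongs to exactly one of them
owns a faulty slot $u$ with $t-N<u<t$.
\end{prop}

\begin{proof}
Let $r$ be a common element and let $v\ge t-N$ be its last slot before time
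$t$. By Lemma~\ref{rules}(a), $r$ belongs to $m(v+1)$ and to $m'(v+1)$, and
both sets are equal to the vector that $r$ sent. Let $u>v$ be the first slot
after which the two histories differ. Then $t-N<u<t$, and $u$ is faulty by
Lemma~\ref{rules}(b). The difference can concern only the owner of $u$. It is
still there at time $t$, since the next slot of that owner is $u+N>t$.
\end{proof}

\begin{coro}
\label{three}
\leavevmode
\begin{enumerate}
\item[(a)] If no slot strictly between $t-N$ and $t$ is faulty, then any two
vectors at time $t$ are equal or disjoint.
\item[(b)] A station that sends in a non-faulty slot stays active until its
next slot.
\item[(c)] If two histories are different and non-empty at time $t$, then they
are different at time $t+1$.
\end{enumerate}
\end{coro}

\begin{proof}
Item (a) is immediate from Proposition~\ref{overlap}.

(b) Let $p$ send in the non-faulty slot $u$. Suppose that a frame sent by $q$
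in a slot $t$, with $u<t<u+N$, satisfies \eqref{checkIb}. Then
$p\in E(t)\setminus m_q(t)$, so the majority $m_q(t)$ has at least two
elements. One of them is not $q$, and by \eqref{checkIb} it lies in $m_p(t)$.
Thus $m_p(t)$ and $m_q(t)$ intersect, differ in $p$, and agree outside
$\{p,q\}$. By Proposition~\ref{overlap}, $p$ or $q$ owns a faulty slot strictly
between $t-N$ and $t$. But the only slot of $p$ or $q$ in that range is $u$, a
contradiction.

(c) If they were equal at time $t+1$, then at time $t$ they would differ only
in the owner of slot $t$. One would contain the other, so they would intersect.
This contradicts Proposition~\ref{overlap}, because the owner of slot $t$ has
no slot strictly between $t-N$ and $t$.
\end{proof}

We now number the slots so that the last fault occurs in slot $0$. As in
\cite{BM06}, rounds are counted from that slot: the \emph{first round} consists
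of slots $0,\dots,N-1$ and the \emph{second round} of slots $N,\dots,2N-1$.

\begin{thrm}
\label{main}
Suppose that slots $1,\dots,2N-1$ are not faulty. Earlier faults and all
re-integrations are arbitrary. Let $R$ be the set of stations that send in the
second round.
\begin{enumerate}
\item The set $R$ is not empty. At time $2N$ it is the set of active stations,
and $m_s(2N)=R$ for every $s\in R$.
\item Let $\tau\le 2N$. Two stations of $R$ have the same history from time
$\tau$ to time $2N$ if both are active throughout that period. The same holds
for any two stations of $R$ if at least two stations are active at each time of
that period.
\end{enumerate}
\end{thrm}

\begin{proof}
1. Let $u$ be the last slot before $2N$ in which a frame is sent. If $u<N$, its
sender would reach slot $u+N<2N$ without hearing another frame, and would send
again. Hence $R\neq\emptyset$. By Corollary~\ref{three}(b), the stations of $R$
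are still active at time $2N$.

Let $p$ be the first sender of the second round, let $t_0$ be its slot, and put
$M(t)=m_p(t)$. For $t_0\le t\le 2N$, a vector that meets $M(t)$ is equal to
$M(t)$, by Corollary~\ref{three}(a). We claim that $M(t)$ is a majority at all
these times. This holds at time $t_0$ because $p$ sends. Assume that it holds
at a time $t<2N$, and let $q$ own slot $t$.
\begin{itemize}
\item \emph{If $q$ sends, then $q\in M(t+1)$.} Indeed, the majorities $m_q(t)$
and $M(t)$ intersect, so they are equal. Lemma~\ref{rules}(b) then gives
$M(t+1)=m_q(t+1)$.
\item \emph{If $q$ is silent, then $q\notin M(t)$.} Indeed, here $t>t_0\ge N$.
If $q$ were in $M(t)$, it would have sent in the non-faulty slot $t-N$, so it
would be active by Corollary~\ref{three}(b). Its vector would share $q$ with
$M(t)$ and would therefore be this majority. So $q$ would send.
\end{itemize}
In both cases $M$ loses no element and $E\setminus M$ gains none, which proves
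the claim.

Each $q\in R$ thus holds the vector $M$ when it sends, and by
Lemma~\ref{rules}(b) it has $m_q(2N)=M(2N)$. An active station belongs to its
own vector, so
\[
R\subseteq M(2N)\subseteq E(2N)=R .
\]
Finally, every station that is active at time $2N$ lies in $E(2N)=R$.

\medskip
2. The two histories are equal at time $2N$. By Corollary~\ref{three}(c),
applied backwards, it is enough to show that they are never empty during the
period. This is clear for a station that is active throughout. If at least two
stations are active at each time, then $|E(t)|\ge2$, so every vector that is
sent has at least two elements. By Lemma~\ref{rules}(a), an empty vector then
stays empty. But both histories end with $R\neq\emptyset$.
\end{proof}

To recover the formulation of \cite{BM06}, put two stations in the same
\emph{class} if their histories agree at time $1$, just after the last fault.
These classes are the sets $S_w$ of \cite{BM06}, and a station that copies a
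vector later joins the class of its source. Draw an arc from $s$ to $s'$ when
$s'\in m_s$. Item~1, and item~2 with $\tau=1$, give the following result. It
contains Theorem~4 and Corollary~5 of \cite{BM06}, where three stations are
assumed to be active.

\begin{coro}
\label{clique}
Under the hypothesis of Theorem~\ref{main}, the active stations form a single
non-empty clique at the end of the second round. The senders of the second
round that have been active since time $1$ all belong to one class. If at least
two stations are active at each time from $1$ to $2N$, then all senders of the
second round, re-integrated or not, belong to one class.
\end{coro}

The index $w$ in \cite{BM06} records which of the faulty frames a station has
accepted. If two stations are active throughout the run, we may take $\tau$
before the first fault, so all stations of $R$ share this record as well.

The condition in the last sentence of Corollary~\ref{clique} cannot be dropped.
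Let $a$, the owner of slot $0$, be the only active station. Let $b$, the owner
of slot $1$, copy the vector $\{a\}$ at time $0$ and miss the frame of slot
$0$. Then $m_b(1)=\emptyset\neq m_a(1)$. Yet $b$ accepts the frame of slot $N$
and sends in slot $N+1$. The two stations form a clique, although they come
from different classes.

\section{Conclusion}
\label{concl}

The counters of the TTP membership algorithm test whether the membership vector
is a majority, and different vectors can overlap only during the round that
follows a fault. These two facts suffice for clique avoidance in the model of
\cite{BM06}. The proof never has to count the faults or to locate them on the
ring.

\medskip
\noindent\textbf{Related Work:}
The theorem, the model and the re-integration rule are due to Bouajjani and
Merceron \cite{BM02,BM06}, and theirs is the only earlier proof we know of for
an arbitrary number of faults. From it we keep the idea of starting with the
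first sender of the second round and comparing majorities. Our intermediate
statements also have relatives in \cite{BM06}. For one fault, its Theorem~8
expresses the counters in later rounds as sizes of classes, as in
Lemma~\ref{rules}(c), and its Proposition~7 corresponds to
Corollary~\ref{three}(b). Corollary~\ref{three}(c) takes the place of the
induction in its Proposition~3. What we add is Proposition~\ref{overlap} as a
common source for the three parts of Corollary~\ref{three}, and the resulting
argument by monotonicity.

Bauer and Paulitsch \cite{BP00} had treated a single fault by hand. Pfeifer
\cite{Pf00} verified the membership algorithm in PVS for symmetric faults, and
Katz, Lincoln and Rushby \cite{KLR97} studied a related protocol under a
restrictive fault model. Bardin, Finkel and Leroux \cite{BFL04} checked a
scenario with two faults automatically. Rushby \cite{Ru02} surveys the
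verification of the architecture. The use of intersecting majorities is
classical \cite{Th79}. The principle behind Proposition~\ref{overlap}, that
agreement on one message forces agreement on what preceded it, is familiar from
hash chains \cite{HS91} and from the log matching property of Raft \cite{OO14}.

\medskip
\noindent\textbf{Future Work:}
Like the original proof, ours relies on the checksum detecting every difference
between vectors, which may fail for the N-frames of TTP \cite{BM06}. It would
be useful to know how far this assumption can be weakened. It would also be
worth testing whether Proposition~\ref{overlap}, used as an invariant, allows a
mechanical verification that is uniform in the number of faults.

\end{document}
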